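\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,mdframed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newmdtheoremenv{proposition}{Proposition}
\newmdtheoremenv{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Price of Smooth Sorting and Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projecting $n$ scores onto the permutahedron gives soft ranks in $O(n\log n)$
time. They equal the true ranks once the scores are $\delta$ apart, and their
Lipschitz constant is $1/\delta$ for every $n$. Their Jacobian, however, is
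discontinuous. Pairwise relaxations have no such kinks, but lose a factor of
order $n$ in the Lipschitz constant. In this paper, we determine exactly what it
costs to remove the kinks. For both ranking and sorting, we characterize all
achievable combinations of the gap $\delta$, the Lipschitz constant of the
operator and the Lipschitz constant of its Jacobian. The answer does not depend
on $n$, and every achievable combination is realized by an explicit operator
with an $O(n\log n)$ forward pass and an $O(n)$ backward pass. The construction
lifts any soft comparison of two scores to $n$ scores with no loss in the
constants, using the tree traced by the regularization path of the projection.
We also prove that the projection is the only soft rank that is exact at gap
$\delta$ and $1/\delta$-Lipschitz, and that a regularizer built from
one-dimensional convex terms needs $2^{n-1}-1$ of them to remove the kinks.
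\end{abstract}

\section{Introduction}

Sorting and ranking are usually relaxed before they are placed in a model
trained by gradient descent. A relaxation has two competing goals. It should be
\textbf{faithful}: when the scores are clearly distinct, it should return their
true ranks. It should also be \textbf{regular}: the Lipschitz constant of the
operator bounds the gradients that pass through it, and the Lipschitz constant
of its Jacobian enters the step sizes for which descent is guaranteed.

Many relaxations are available. \citet{taylor2008} and \citet{qin2010} add up
soft comparisons over all pairs, and \citet{struski2025} evaluate such sums in
$O(n\log n)$ time for the Laplace sigmoid. Others relax the permutation matrix
\citep{grover2019,cuturi2019} or the gates of a sorting network
\citep{petersen2022}. Our starting point is the soft rank of
\citet{blondel2020}, a Euclidean projection onto the permutahedron. It is fast,
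it is exact on well-separated scores, and its Lipschitz constant does not grow
with $n$. Being piecewise affine, it has kinks. \citet{sander2023} point out
this defect and address it for top-$k$ operators with $p$-norm regularization,
and \citet{paulus2026} assemble relaxations of several orders of
differentiability. On the quantitative side, \citet{epasto2020} prove optimal
trade-offs between approximation and Lipschitz continuity for the soft maximum,
and \citet{petersen2022} bound the error of sorting networks for a given
steepness of the sigmoid. To our knowledge, the best possible smoothness of a
faithful soft rank was not known, and no fast operator was known to combine
exactness with a dimension-free bound on the variation of its Jacobian.

In this paper, we settle both questions. We show that, for every $n\ge2$, there
is an $L$-Lipschitz map with $M$-Lipschitz Jacobian that returns the true ranks
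whenever the scores are $\delta$ apart \textbf{if and only if}
\[
\delta\ \ge\ \min_{0<\ell\le L}\Big(\frac1\ell+\frac{\ell}{\sqrt2\,M}\Big).
\]
Necessity is already visible with two scores. The substance of the result is
that \textbf{no further obstruction appears with $n$ scores}, although any
number of them may collide at once, and that the optimum is computable in
$O(n\log n)$ time. Table~\ref{tab:comparison} compares it with earlier
approaches. We proceed as follows.
\begin{itemize}
\item After fixing notation (\S\ref{sec:prelim}), we prove lower bounds for
arbitrary operators, a uniqueness result for the Euclidean projection, and an
exponential lower bound for regularizers that remove its kinks
(\S\ref{sec:lower}).
\item We lift scalar functions to operators on $\RR^n$ without loss, which gives
the exact trade-offs for ranking and for sorting. For ranking, the lift is also
optimal up to absolute constants for every pair of $\ell_p$ norms
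(\S\ref{sec:operators}).
\item We compute the operators in $O(n\log n)$ time, which is optimal for
ranking, and multiply by their Jacobians in $O(n)$ time (\S\ref{sec:fast}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Soft rank, exact at gap $\delta$ & Lipschitz constant $L$ & Smoothness $M$\\
\midrule
All-pairs, any sigmoid & $\ge n/(2\delta)$ & $\ge n/\delta^2$\\
Euclidean projection & $1/\delta$ & not differentiable\\
Any separable regularizer, $n\ge4$ & $\ge1/\delta$ & not differentiable\\
This paper, any $0<\eta\le1$ & $(1+\eta)/\delta$ &
$(1+\eta)^2/(\sqrt2\,\eta\,\delta^2)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Regularity of soft ranks} in the Euclidean norm. The last row
is the entire Pareto frontier of smooth operators, for every $n\ge2$.}
\label{tab:comparison}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

Throughout, $n\ge2$. For $\theta\in\RR^n$, the \textbf{sort} $s(\theta)$ lists
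the entries in descending order, and the \textbf{rank} $r_i(\theta)$ is the
position of $\theta_i$ in that list. We write $\bar\theta_A$ for the mean of
$\theta$ over $A\subseteq[n]$, $\bar\theta$ for its overall mean, and $\ones_A$
for the indicator vector of $A$. Unmarked norms are Euclidean for vectors and
spectral for matrices.

The \textbf{permutahedron} $\cP(u)$ is the convex hull of the permutations of
$u\in\RR^n$. We set
\[
\rho\coloneqq(n,\dots,1),\qquad c\coloneqq\tfrac{n+1}2\ones,\qquad
w\coloneqq\rho-c,\qquad\text{so that}\quad\|w\|^2=\tfrac{n(n^2-1)}{12}.
\]
The polytope $\cP(w)=\cP(\rho)-c$ lies in $\ones^\perp$, is symmetric about the
origin, and has support function
\begin{equation}
\max_{y\in\cP(w)}\langle z,y\rangle=\langle s(z),w\rangle
=\tfrac12\sum_{i<j}|z_i-z_j|.
\label{eq:support}
\end{equation}
The soft rank $r_{\eps Q}(\theta)$ of \citet{blondel2020} is the Euclidean
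projection of $-\theta/\eps$ onto $\cP(\rho)$. Equivalently,
$c-r_{\eps Q}(\theta)$ is the projection of $\theta/\eps$ onto $\cP(w)$.

Let $\delta,L,M>0$. We call $\theta$ \textbf{$\delta$-separated} if
$|\theta_i-\theta_j|\ge\delta$ for all $i\ne j$. A \textbf{$\delta$-exact soft
rank} is any map $R\colon\RR^n\to\RR^n$ that agrees with $r$ on
$\delta$-separated vectors. A \textbf{$\delta$-exact soft sort} is any map $S$
that agrees with $s$ on them. No symmetry or computability is assumed. A soft
sort \textbf{preserves ties} if $s_i(\theta)=s_j(\theta)$ implies
$S_i(\theta)=S_j(\theta)$. Finally, a map $F$ is \textbf{$M$-smooth} if it is
differentiable everywhere and its Jacobian satisfies
$\|\partial F(\theta)-\partial F(\theta')\|\le M\|\theta-\theta'\|$.

For example, $r_{\delta Q}$ is $1/\delta$-Lipschitz, and \citet{blondel2020}
show that it is $\delta$-exact. Their soft sort is not $\delta$-exact for any
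$\delta$: by their Proposition~3 it equals $\rho/\eps$ minus a nonincreasing
vector, so its consecutive entries never differ by more than $1/\eps$.

\section{Limits of soft sorting and ranking}
\label{sec:lower}

We begin with bounds that apply to every operator. We then show that two
standard constructions cannot attain them. Define
\[
\delta_r(L,M)\coloneqq\min_{0<\ell\le L}
\Big(\frac1\ell+\frac{\ell}{\sqrt2M}\Big),
\qquad
\delta_s(L,M)\coloneqq\min_{1<\ell\le L}\frac{\sqrt2}{M}
\Big(\ell+\frac1{2(\ell-1)}\Big),
\]
with $\delta_s(L,M)\coloneqq\infty$ when $L\le1$.

\begin{proposition}[Bounds from a single crossing]
\label{prop:lower}
Let $F\colon\RR^n\to\RR^n$ be $L$-Lipschitz and $M$-smooth.
\begin{enumerate}
\item If $F$ is a $\delta$-exact soft rank, then $\delta\ge\delta_r(L,M)$.
\item If $F$ is a $\delta$-exact soft sort, then $L\ge1$ and
$\delta\ge\sqrt2/M$.
\item If $F$ is a $\delta$-exact soft sort that preserves ties, then
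$\delta\ge\delta_s(L,M)$.
\end{enumerate}
\end{proposition}
The proof, in \S\ref{app:lower}, moves two scores past each other and solves an
elementary extremal problem on an interval. For ranks, the bound forces
$M\to\infty$ as $L$ decreases to $1/\delta$. At that endpoint, the operator is
determined on all of $\RR^n$.

\begin{proposition}[Rigidity of the Euclidean projection]
\label{prop:rigid}
If $R$ is an $L$-Lipschitz, $\delta$-exact soft rank, then $L\delta\ge1$ and
\[
\|R(\theta)-r_{\delta Q}(\theta)\|\le\sqrt{L^2\delta^2-1}\;\|w\|
\qquad\text{for all }\theta\in\RR^n.
\]
In particular, $r_{\delta Q}$ is the only $1/\delta$-Lipschitz, $\delta$-exact
soft rank.
\end{proposition}
See \S\ref{app:rigid} for the proof, which uses the averaging identity familiar
from proofs of the extension theorem of \citet{kirszbraun1934}. Thus none of the
kinks of $r_{\delta Q}$ can be removed for free.

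\paragraph{Changing the regularizer.}
The framework of \citet{blondel2020} allows other regularizers $\Psi$, and its
reduction to isotonic optimization applies when $\Psi$ is separable. One may
hope that a well-chosen $\Psi$ gives smooth ranks. This fails even if the terms
of $\Psi$ may couple coordinates.

\begin{proposition}[Removing the kinks takes exponentially many terms]
\label{prop:terms}
Let $u\in\RR^n$ have distinct entries, let $d\ge1$, and let
$\Psi(\mu)=\sum_{k=1}^N\psi_k(A_k\mu)$. Here $A_k$ is a matrix of rank at most
$d$, and $\psi_k$ is convex with values in $\RR\cup\{\infty\}$ and finite on the
relative interior of $A_k\cP(u)$. Suppose that
\[
\mu^\star(z)\coloneqq\argmax_{\mu\in\cP(u)}\ \langle z,\mu\rangle-\Psi(\mu)
\]
exists, is unique and is differentiable at every $z\in\RR^n$. Then
$N\ge(2^{n-1}-1)/(2^d-1)$.
\end{proposition}
We prove this in \S\ref{app:terms}. The idea is that $\Psi$ must be singular
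along every facet, while one term can be singular along only a few. A separable
regularizer has $d=1$ and $N=n$, so it leaves kinks for all $n\ge4$. This covers
the quadratic and entropic soft ranks of \citet{blondel2020} and all $p$-norm
variants. It does not cover the top-$k$ setting of \citet{sander2023}, where $u$
has repeated entries. For $d=1$ the bound is attained by the logarithmic
barrier, with one term for each pair of parallel facets.

\paragraph{Comparing all pairs.}
Given an odd function $f$, the all-pairs soft rank is
\begin{equation}
R_i(\theta)=\frac{n+1}2-\frac12\sum_{j\ne i}f(\theta_i-\theta_j).
\label{eq:allpairs}
\end{equation}
Up to conventions, this includes the ranks of \citet{qin2010} and
\citet{struski2025}, and expected ranks under i.i.d.\ noise. For
$a\coloneqq e_1-\ones/n$, we have $R(ta)=c-\frac n2f(t)a$. Hence
$L\ge nf(\delta)/(2\delta)$, which is of order $n/\delta$ for any sigmoid that
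resolves a gap of $\delta$. If $f=1$ on $[\delta,\infty)$, then $f'$ has
Lipschitz constant at least $2/\delta^2$, and $\|a\|\le1$ gives
$M\ge n/\delta^2$.

\section{Optimally smooth sorting and ranking}
\label{sec:operators}

We now show that Proposition~\ref{prop:lower} is tight for every $n$. We keep
formula \eqref{eq:allpairs}, but replace the difference $\theta_i-\theta_j$ with
the regularization strength at which the projection pools $i$ and $j$.

\paragraph{Merge trees.}
Let $T$ be a rooted binary tree whose leaves are labeled by $[n]$. We identify a
node with the set of leaves below it. Each internal node $v$ has a left child
$A_v$ and a right child $B_v$. We write $i\prec j$ if leaf $i$ is to the left of
leaf $j$, and $i\vee j$ for their lowest common ancestor. Sums over $v$ run over
the $n-1$ internal nodes. Define
\begin{equation}
g_v\coloneqq\frac12\sum_{i\in A_v,\,j\in B_v}(e_i-e_j),
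\qquad\text{so that}\qquad
\|g_v\|^2=\frac{|A_v|\,|B_v|\,|v|}{4}\ge\frac12 .
\label{eq:haar}
\end{equation}
The vector $g_v$ is supported on $v$, sums to zero, and is constant on each
child. The $g_v$ therefore form an orthogonal basis of $\ones^\perp$, known as
an unbalanced Haar basis \citep{girardi1997}. In this basis,
\begin{equation}
\theta=\bar\theta\ones+\sum_v\tau_v(\theta)g_v,
\qquad
\tau_v(\theta)\coloneqq\frac{\langle g_v,\theta\rangle}{\|g_v\|^2}
=\frac{2(\bar\theta_{A_v}-\bar\theta_{B_v})}{|v|}.
\label{eq:expansion}
\end{equation}
We call $\tau_v(\theta)$ the \textbf{height} of $v$. Numbers $(a_v)$ are
\textbf{monotone} if they are nonnegative and never decrease from a node to its
parent. We say that $T$ is a \textbf{merge tree} of $\theta$ if the heights
$\tau_v(\theta)$ are monotone.

\begin{lemma}[Merge trees and the regularization path]
\label{lem:tree}
Every $\theta\in\RR^n$ has a merge tree, and every merge tree $T$ of $\theta$
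has the following properties.
\begin{enumerate}
\item The leaves list $\theta$ in descending order, and $\theta_i=\theta_j$ if
and only if $\tau_{i\vee j}(\theta)=0$. Moreover, $\sum_vg_v=c-r(\theta)$, with
ties broken by $\prec$.
\item If $\theta$ is $\delta$-separated, all heights are at least $\delta$.
\item For all $\eps>0$,
$\ r_{\eps Q}(\theta)=c-\sum_v\min\{\tau_v(\theta)/\eps,1\}\,g_v$.
\item The signed heights
$\tau_{ij}(\theta)\coloneqq\sign(\theta_i-\theta_j)\,\tau_{i\vee j}(\theta)$ do
not depend on $T$.
\end{enumerate}
\end{lemma}
This tree is known. It describes the solution path of one-dimensional convex
clustering \citep{hocking2011,chiquet2017,radchenko2017}, which by
\eqref{eq:support} is the problem dual to the projection. Since ties between
heights are where differentiability is decided, \S\ref{app:tree} gives a proof
that makes no genericity assumption.

\paragraph{Lifting a scalar function.}
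A \textbf{profile} is an odd function $f\colon\RR\to\RR$ with a Lipschitz
derivative. We specify profiles on $[0,\infty)$. The \textbf{lift} of $f$ is
\[
\Lambda_f(\theta)\coloneqq\sum_vf(\tau_v(\theta))\,g_v,
\qquad\text{that is,}\qquad
[\Lambda_f(\theta)]_i=\frac12\sum_{j\ne i}f(\tau_{ij}(\theta)),
\]
where $T$ is any merge tree of $\theta$. The second expression shows that the
choice does not matter. Our soft rank and soft sort are
\[
r_f(\theta)\coloneqq c-\Lambda_f(\theta),
\qquad
s_f(\theta)\coloneqq\bar\theta\ones+\Lambda_f(s(\theta)).
\]
The tree changes discontinuously with $\theta$, so one would expect new kinks.
The next result, on which our upper bounds rest, shows that there are none.

\begin{proposition}[Lossless lifting]
\label{prop:lift}
Let $f$ be a profile such that $|f'|\le L$ and $f'$ is $K$-Lipschitz. Then
$\Lambda_f$ is differentiable everywhere and, for any merge tree of $\theta$,
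\begin{equation}
\partial\Lambda_f(\theta)
=\sum_vf'(\tau_v(\theta))\,\frac{g_vg_v^\top}{\|g_v\|^2}.
\label{eq:jacobian}
\end{equation}
The map $r_f$ is $L$-Lipschitz and $\sqrt2K$-smooth. If $f'(0)=0$, then $s_f$ is
$\max\{1,L\}$-Lipschitz and $\sqrt2K$-smooth.
\end{proposition}
The proof is in \S\ref{app:lift}. Formula \eqref{eq:jacobian} is an
eigendecomposition. Passing from one merge tree of $\theta$ to another only
changes the basis within eigenspaces, so the Jacobian does not jump. The lift
also inherits the structure that makes the projection useful, as we verify in
\S\ref{app:properties}.

\begin{proposition}[Properties of $r_f$ and $s_f$]
\label{prop:properties}
Let $f$ be a nondecreasing profile.
\begin{enumerate}
\item \textbf{Order.} The map $r_f$ is permutation equivariant, and
$\theta_i\ge\theta_j$ implies $[r_f(\theta)]_i\le[r_f(\theta)]_j$. The map $s_f$
is permutation invariant, has sorted values and preserves ties.
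\item \textbf{Ranks.} If $f=1$ on $[\delta,\infty)$, then $r_f$ is
$\delta$-exact and takes values in $\cP(\rho)$. Moreover, $-r_f$ is the gradient
of a convex function.
\item \textbf{Sorts.} If $f(t)=t$ for $t\ge\delta$, then $s_f$ is
$\delta$-exact. If $f(t)\le t$ for $t\ge0$, then $s_f(\theta)\in\cP(\theta)$.
\end{enumerate}
\end{proposition}

\paragraph{The exact trade-offs.}
Lifting the extremal functions behind Proposition~\ref{prop:lower} gives our
main result.

\begin{proposition}[Exact trade-offs in every dimension]
\label{prop:main}
Let $n\ge2$ and $\delta,L,M>0$. Among the $L$-Lipschitz, $M$-smooth maps
$\RR^n\to\RR^n$, there is
\begin{enumerate}
\item a $\delta$-exact soft rank if and only if $\delta\ge\delta_r(L,M)$;
\item a $\delta$-exact soft sort if and only if $L\ge1$ and $\delta\ge\sqrt2/M$;
\item a $\delta$-exact soft sort preserving ties if and only if
$\delta\ge\delta_s(L,M)$.
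\end{enumerate}
Whenever such a map exists, one can be evaluated with $O(n\log n)$ arithmetic
operations and comparisons. It can be taken to have values in $\cP(\rho)$ in
case 1, and in $\cP(\theta)$ in case 3.
\end{proposition}
The profiles are piecewise quadratic and are given in \S\ref{app:main}. For
ranks, put $K=M/\sqrt2$, $\ell=\min\{L,\sqrt{2K}\}$ and
$\delta_0=\delta_r(L,M)$. The optimal profile is defined by
\begin{equation}
f'(t)=\min\{\ell,\,K(\delta_0-t)_+\}\qquad(t\ge0).
\label{eq:optimal}
\end{equation}
By Lemma~\ref{lem:tree}, the resulting operator is a weighted \textbf{average
along the regularization path},
\[
r_f(\theta)=\int_{\delta_0-\ell/K}^{\delta_0}r_{\eps Q}(\theta)\,K\eps\,d\eps .
\]

\paragraph{Inputs that are not separated.}
When some scores are close together, $r_f$ may give a fractional rank even to a
score that is $\delta$ away from all the others. This cannot be avoided with
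dimension-free constants. Moving one score from $-\delta$ to $\delta$, past
$n-1$ zeros, changes its true rank by $n-1$, so exactness for that score would
force $L\ge(n-1)/(2\delta)$. On general inputs, a natural measure of accuracy is
the suboptimality in the linear program
$\min_{\mu\in\cP(\rho)}\langle\theta,\mu\rangle$, whose solution is $r(\theta)$.
For a given $L$, smoothness costs nothing in this measure.

\begin{proposition}[Optimal worst-case suboptimality]
\label{prop:gap}
Every $L$-Lipschitz map $R\colon\RR^n\to\RR^n$ satisfies
\[
\sup_{\theta\in\RR^n}\ \langle\theta,R(\theta)-r(\theta)\rangle
\ \ge\ \frac{n(n^2-1)}{48L}.
\]
If $M\ge\sqrt2L^2$, equality holds for the operator $r_f$ defined by
\eqref{eq:optimal}.
\end{proposition}
The proof is in \S\ref{app:gap}. The condition on $M$ corresponds to
$\eta\le1/2$ in Table~\ref{tab:comparison}.

\paragraph{Other norms.}
For other norms, some growth with $n$ can be necessary. A single lift achieves
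the right growth for all $\ell_p$ norms at once, as we show in
\S\ref{app:norms}.

\begin{proposition}[All pairs of $\ell_p$ norms]
\label{prop:norms}
Let $1\le p,q\le\infty$. Measure inputs in $\ell_p$, outputs in $\ell_q$ and
Jacobians in the induced norm. Put $\alpha=(1/q-1/p)_+$ and
$\beta=(1/q-2/p)_+$. Every $L$-Lipschitz, $M$-smooth, $\delta$-exact soft rank
has
\[
L\ge n^\alpha/(2\delta)\qquad\text{and}\qquad M\ge n^\beta/\delta^2 .
\]
For $f(t)=1-(1-t/\delta)_+^2$, the $\delta$-exact soft rank $r_f$ achieves
$L=4n^\alpha/\delta$ and $M=16n^\beta/\delta^2$.
\end{proposition}

\paragraph{Relation to wavelet shrinkage and randomized smoothing.}
Thresholding Haar coefficients on a dendrogram was proposed by
\citet{murtagh2007}, and \citet{cho2011} relate unbalanced Haar wavelets to taut
strings. Those works concern denoising. What we add is that, for the tree and
normalization in \eqref{eq:expansion}, the resulting map is as regular as the
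scalar function applied to the coefficients. Another route to dimension-free
constants is to convolve $r_{\eps Q}$ with smooth, bounded, independent noise,
in the spirit of \citet{duchi2012} and \citet{berthet2020}. That route leaves an
$n$-dimensional integral to be estimated, whereas our average has one variable
and a closed form.

\section{Computing the operators and their Jacobians}
\label{sec:fast}

\paragraph{Building the tree.}
We use the merging rule of \citet[Algorithm~1]{radchenko2017}. Sort $\theta$ and
start with singleton blocks. Give each pair of adjacent blocks $A,B$ the key
$2(\bar\theta_A-\bar\theta_B)/(|A|+|B|)$, and repeatedly merge a pair with the
smallest key. The result is a merge tree however ties are broken
(\S\ref{app:tree}). Each block stores its size and its sum, and a merge changes
at most two keys. With a binary heap, the cost is $O(n\log n)$ time and $O(n)$
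space; see also \citet{bachoc2023}.

\paragraph{Forward and backward passes.}
Given numbers $a_v$, one pass from the root computes $\sum_va_vg_v$: at node $v$
we add $a_v|B_v|/2$ to the running value of the left child and subtract
$a_v|A_v|/2$ from that of the right child. Given a vector $u$, one pass from the
leaves computes all $\tau_v(u)$ for the same tree. Both passes take $O(n)$ time.
They yield $\Lambda_f(\theta)$ and, by \eqref{eq:jacobian},
\[
\partial\Lambda_f(\theta)\,u=\sum_vf'(\tau_v(\theta))\,\tau_v(u)\,g_v .
\]
The Jacobian is symmetric, so this is also the backward pass. For $s_f$, only a
permutation and a mean are needed in addition; see \eqref{eq:sortjac}.

\paragraph{Optimality of the running time.}
The usual counting argument applies. Consider a finite computation tree that
evaluates a $\delta$-exact soft rank using $+,-,\times,\div$ and sign tests.
Each leaf outputs a vector of rational functions. For each of the $n!$ rankings,
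some leaf receives a set of positive measure of $\delta$-separated inputs with
that ranking, and so its output is identically that ranking. There are thus at
least $n!$ leaves, and the depth is at least $\log_3n!=\Omega(n\log n)$.

\section{Conclusion}

We characterized the exactness gaps, Lipschitz constants and smoothness
constants that soft sorting and ranking can achieve together. The trade-off for
$n$ scores equals the trade-off for two, and all of it is attained in
$O(n\log n)$ time. The soft rank of \citet{blondel2020} is the unique operator
at its nonsmooth endpoint. For $n\ge4$, no separable regularizer removes its
kinks, while averaging along its regularization path removes them at the least
possible cost. Our results are theoretical, and we have not measured their
effect on training. We leave open whether the trade-off for higher derivatives
is also independent of $n$.

\appendix
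\clearpage
\begin{center}\LARGE Appendix\end{center}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:lower} (Bounds from a single crossing)}
\label{app:lower}

Let $u=(e_1-e_2)/2$ and $\theta(t)=(0,0,-3\delta,\dots,-n\delta)+tu$. For
$\delta\le|t|\le2\delta$, this vector is $\delta$-separated and its first two
entries are the largest. The derivative of
$t\mapsto2\langle u,F(\theta(t))\rangle$ is
$2\langle u,\partial F(\theta(t))u\rangle$. It is bounded by $2\|u\|^2L=L$, and
it is Lipschitz with constant $2\|u\|^3M=M/\sqrt2\eqqcolon K$.

\paragraph{Ranks.}
Put $h(t)=-2\langle u,F(\theta(t))\rangle$. Exactness gives $h(t)=\sign t$ for
$\delta\le|t|\le2\delta$, so $h'(\pm\delta)=0$. Let
$\ell=\max_{[-\delta,\delta]}h'\in(0,L]$. On $[-\delta,\delta]$ we have
$h'(t)\le\min\{\ell,K(\delta-|t|)\}$, and in particular $\ell\le K\delta$.
Integrating,
\[
2=h(\delta)-h(-\delta)\le2\ell\delta-\ell^2/K .
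\]
Therefore
\begin{equation}
\delta\ \ge\ \frac1\ell+\frac\ell{2K}\ \ge\
\max\Big\{\frac1\ell,\sqrt{\frac2K}\Big\},
\label{eq:scalar}
\end{equation}
and the first inequality gives $\delta\ge\delta_r(L,M)$.

\paragraph{Sorts.}
Let $h$ be the even part of $t\mapsto2\langle u,F(\theta(t))\rangle$. It obeys
the same two derivative bounds, and $h'(0)=0$. Exactness gives $h(t)=t$ on
$[\delta,2\delta]$, so $h'(\delta)=1$. Hence $L\ge1$ and $K\delta\ge1$.

If $F$ preserves ties, then $h(0)=0$, so $h'$ has mean $1$ on $[0,\delta]$.
Since $h'$ is continuous and $h'(0)=0$, its maximum $\ell$ on this interval lies
in $(1,L]$. We have $h'(t)\le\min\{\ell,Kt,1+K(\delta-t)\}$ on $[0,\delta]$.
Evaluating at a maximizer shows that $\ell/K+(\ell-1)/K\le\delta$. Integrating
then gives
\[
\delta\le\ell\delta-\frac{\ell^2+(\ell-1)^2}{2K},
\qquad\text{that is,}\qquad
K\delta\ge\ell+\frac1{2(\ell-1)} .
\]
Thus $\delta\ge\delta_s(L,M)$. \qed

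\subsection{Proof of Proposition \ref{prop:rigid} (Rigidity of the Euclidean projection)}
\label{app:rigid}

Fix $\theta$, and put $y=c-r_{\delta Q}(\theta)$ and $z=\theta-\delta y$. Since
$y$ is the projection of $\theta/\delta$ onto $\cP(w)$, it maximizes
$\langle z,\cdot\rangle$ over $\cP(w)$. It is therefore a convex combination
$\sum_k\lambda_kp^k$ of permutations $p^k$ of $w$ that all maximize
$\langle z,\cdot\rangle$. If $p^k_i>p^k_j$, then $z_i\ge z_j$, since otherwise
swapping the two entries would increase $\langle z,p^k\rangle$. Hence
$\theta^k\coloneqq z+\delta p^k$ is $\delta$-separated and ordered like $p^k$.

Let $Y=c-R$. Exactness gives $Y(\theta^k)=p^k$, so
\[
\|Y(\theta)-p^k\|\le L\|\theta-\theta^k\|=L\delta\|y-p^k\|.
\]
Squaring and averaging with weights $\lambda_k$ yields
\[
\|Y(\theta)-y\|^2+V\le L^2\delta^2V,
\qquad
V\coloneqq\sum_k\lambda_k\|p^k-y\|^2=\|w\|^2-\|y\|^2 .
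\]
At $\theta=0$ we have $y=0$ and $V>0$, so $L\delta\ge1$. For general $\theta$,
the claim follows from $V\le\|w\|^2$. \qed

\subsection{Proof of Proposition \ref{prop:terms} (Exponentially many terms)}
\label{app:terms}

We use the almost everywhere differentiability of monotone operators
\citep{mignot1976}, in the following form. If $\psi$ is convex and finite on an
open convex subset of a Euclidean space, then for almost every $y$ in that set,
$\psi$ is differentiable at $y$ and
\begin{equation}
\sup\big\{\|a-\nabla\psi(y)\| : a\text{ is a subgradient of }\psi
\text{ at }y'\big\}=O(\|y'-y\|)\quad\text{as }y'\to y.
\label{eq:mignot}
\end{equation}

\paragraph{Choosing a facet.}
Suppose that $N(2^{d+1}-2)<2^n-2$. Let $W_k$ be the span of $\ones$ and the rows
of $A_k$. It has dimension at most $d+1$, so its elements are determined by some
set of at most $d+1$ coordinates. It thus contains at most $2^{d+1}$ vectors of
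$\{0,1\}^n$, two of which are $0$ and $\ones$. Hence there is a set
$\emptyset\ne I\subsetneq[n]$ such that $\ones_I\notin W_k$ for all $k$.

Let $G$ be the face of $\cP(u)$ on which $\langle\ones_I,\cdot\rangle$ is
maximal. It is the product of the permutahedra of the $|I|$ largest and the
$n-|I|$ smallest entries of $u$. These entries are distinct, so the affine hull
of $G$ is parallel to $\{\ones,\ones_I\}^\perp$. The affine hull of $\cP(u)$ is
parallel to $\ones^\perp$.

\paragraph{Choosing a regular point on it.}
Let $E_k$ be the affine hull of $A_k\cP(u)$, and regard $\psi_k$ as a function
on $E_k$. Since $\ones_I\notin W_k$, some vector of
$W_k^\perp=\ones^\perp\cap\ker A_k$ is not orthogonal to $\ones_I$. Therefore
$A_k$ maps the affine hull of $G$ onto $E_k$. Almost every point of $A_k\cP(u)$
is interior relative to $E_k$ and satisfies \eqref{eq:mignot} for $\psi_k$; this
is trivial if $E_k$ is a single point. The preimage of a null set under an
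affine surjection is null. We can thus choose $\mu_0\in G$ such that, for every
$k$, the point $A_k\mu_0$ has both properties.

\paragraph{Finding the kink.}
Let $\mu_t=(1-t)\mu_0+t\bar u\ones\in\cP(u)$. For small $t\ge0$, choose a
subgradient $a_k(t)$ of $\psi_k$ at $A_k\mu_t$, parallel to $E_k$, and put
$z_t=\sum_kA_k^\top a_k(t)$. Then
$\Psi(\mu)\ge\Psi(\mu_t)+\langle z_t,\mu-\mu_t\rangle$ on $\cP(u)$, so
$\mu^\star(z_t)=\mu_t$. By \eqref{eq:mignot}, $\|z_t-z_0\|=O(t)$.

The differentiable function $z\mapsto\langle\ones_I,\mu^\star(z)\rangle$ attains
its maximum at $z_0$, so its gradient vanishes there. Consequently
$\langle\ones_I,\mu_t-\mu_0\rangle=o(t)$. But this quantity equals
$t\langle\ones_I,\bar u\ones-\mu_0\rangle$, and the coefficient is negative
because the $|I|$ largest entries of $u$ have mean greater than $\bar u$. This
is a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:tree} (Merge trees and the regularization path)}
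\label{app:tree}

We first record how monotone coefficients determine the order of a vector.

\begin{lemma}[Monotone coefficients]
\label{lem:monotone}
Let $(a_v)$ be monotone, let $b\in\RR$ and let $z=b\ones+\sum_va_vg_v$. If
$i\prec j$, then $z_i-z_j\ge a_{i\vee j}$. Moreover, $z_i=z_j$ if and only if
$a_{i\vee j}=0$.
\end{lemma}
\begin{proof}
Put $a_{ik}=a_{i\vee k}$ if $i\prec k$, $a_{ik}=-a_{i\vee k}$ if $k\prec i$, and
$a_{ii}=0$. By \eqref{eq:haar}, $z_i-z_j=\frac12\sum_k(a_{ik}-a_{jk})$. Let
$i\prec j$. The terms $k=i$ and $k=j$ both equal $a_{i\vee j}$. The other terms
are nonnegative: if $j\prec k$, then $i\vee k\supseteq j\vee k$; if $k\prec i$,
then $j\vee k\supseteq i\vee k$; and if $i\prec k\prec j$, then
$a_{ik}\ge0\ge a_{jk}$. This proves the inequality and the ``only if'' part.

If $a_{i\vee j}=0$, then $a_v=0$ for all $v\subseteq i\vee j$. Every other $g_v$
is constant on $i\vee j$, so $z_i=z_j$.
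\end{proof}

\paragraph{Existence.}
Relabel so that $\theta$ is sorted, and run the procedure of \S\ref{sec:fast}.
To a block $A$, associate the point $p_A=(\bar w_A,\bar\theta_A)$ in the plane.
Adjacent blocks satisfy $\bar w_A-\bar w_B=(|A|+|B|)/2$, so their key is the
slope of the segment $[p_B,p_A]$. Initially all keys are nonnegative.

Suppose that $A$ and $B$ are merged with the smallest key $\tau$. The new node
has height $\tau$, and $p_{A\cup B}$ lies on $[p_B,p_A]$. If a block $C$
precedes $A$, the abscissas of $p_{A\cup B},p_A,p_C$ are increasing. The key of
$(C,A\cup B)$ is then a weighted mean of $\tau$ and the key of $(C,A)$, so it is
at least $\tau$. The same holds for a block following $B$. Thus nodes are
created in nondecreasing order of height, and the heights are monotone.

\paragraph{Parts 1 and 2.}
The claims about the order follow from Lemma~\ref{lem:monotone} applied to
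\eqref{eq:expansion}. The $i$th entry of $\sum_vg_v$ is
$\frac12(|\{j:i\prec j\}|-|\{j:j\prec i\}|)=\frac{n+1}2-r_i(\theta)$. Every
internal node contains a node with exactly two leaves $i,j$, whose height is
$|\theta_i-\theta_j|$. Part 2 follows by monotonicity.

\paragraph{Part 3.}
Put $\lambda_v=\min\{\tau_v(\theta)/\eps,1\}\in[0,1]$ and
\[
y=\sum_v\lambda_vg_v=\frac12\sum_{i\prec j}\lambda_{i\vee j}(e_i-e_j),
\qquad
z=\theta-\eps y=\bar\theta\ones+\sum_v(\tau_v(\theta)-\eps)_+\,g_v .
\]
For every $x$ we have $\langle x,y\rangle\le\frac12\sum_{i<j}|x_i-x_j|$, so
$y\in\cP(w)$ by \eqref{eq:support}. The coefficients of $z$ are monotone. By
Lemma~\ref{lem:monotone}, $z_i\ge z_j$ for $i\prec j$, with equality whenever
$\lambda_{i\vee j}<1$. Hence $\langle z,y\rangle=\frac12\sum_{i<j}|z_i-z_j|$, so
$y$ maximizes $\langle\theta/\eps-y,\cdot\rangle$ over $\cP(w)$. This
characterizes $y$ as the projection of $\theta/\eps$.

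\paragraph{Part 4.}
By part 3, the vector $z$ above equals
$z(\eps)\coloneqq\theta-\eps(c-r_{\eps Q}(\theta))$, which does not depend on
$T$. By Lemma~\ref{lem:monotone},
$\tau_{i\vee j}(\theta)=\inf\{\eps>0:z_i(\eps)=z_j(\eps)\}$. \qed

\subsection{Proof of Proposition \ref{prop:lift} (Lossless lifting)}
\label{app:lift}

\begin{lemma}[Gluing]
\label{lem:glue}
Let finitely many closed convex sets $\cC$ cover $\RR^n$. Let
$F\colon\RR^n\to\RR^n$ and $J\colon\RR^n\to\RR^{n\times n}$. Suppose that for
each $\cC$ there is a $C^1$ map $F_\cC$ on $\RR^n$ such that $F=F_\cC$ and
$J=\partial F_\cC$ on $\cC$. Then $F$ is $C^1$ and $\partial F=J$. For any
choice of norms, if $J$ is $M$-Lipschitz on each $\cC$, it is $M$-Lipschitz on
$\RR^n$.
\end{lemma}
\begin{proof}
The map $J$ is continuous, since it is continuous on each member of a finite
closed cover. The sets $\cC$ meet a segment $[\theta,\theta+u]$ in closed
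intervals, so the segment splits into finitely many consecutive closed pieces,
each contained in one $\cC$. Summing over the pieces gives
$F(\theta+u)-F(\theta)=\int_0^1J(\theta+tu)u\,dt$, and hence $\partial F=J$.
Summing the Lipschitz bounds over the same pieces proves the last claim.
\end{proof}

Let $\cC_T$ be the set of $\theta$ for which $T$ is a merge tree. For fixed $T$
the heights are linear in $\theta$, so $\cC_T$ is closed and convex. These
finitely many sets cover $\RR^n$ by Lemma~\ref{lem:tree}. On $\cC_T$, the lift
agrees with the $C^1$ map $\theta\mapsto\sum_vf(\tau_v(\theta))g_v$, whose
Jacobian $J_T(\theta)$ is the right-hand side of \eqref{eq:jacobian}.

\paragraph{The Jacobians agree.}
Fix $\theta\in\cC_T$ and $t\ge0$. By monotonicity, the internal nodes of height
at most $t$ are exactly the internal nodes of a family of disjoint complete
subtrees. The vectors $g_v$ of one such subtree span all zero-sum vectors
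supported on its leaves. Two distinct leaves lie in the same subtree if and only
if $|\tau_{ij}(\theta)|\le t$. Therefore
\begin{equation}
V_t\coloneqq\spn\{g_v:\tau_v(\theta)\le t\}
=\spn\{e_i-e_j:|\tau_{ij}(\theta)|\le t\},
\label{eq:filtration}
\end{equation}
and by Lemma~\ref{lem:tree} this space does not depend on $T$. The matrix
$J_T(\theta)$ vanishes on $\ones$. For each $t\ge0$, it acts as multiplication
by $f'(t)$ on the orthogonal complement of $\sum_{0\le t'<t}V_{t'}$ in $V_t$.
These conditions determine $J_T(\theta)$ without reference to $T$.
Lemma~\ref{lem:glue} now shows that $\Lambda_f$ is $C^1$ and proves
\eqref{eq:jacobian}.

\paragraph{Constants.}
The $g_v$ are orthogonal, so
$\|\partial\Lambda_f(\theta)\|=\max_v|f'(\tau_v(\theta))|\le L$. For
$\theta,\theta'\in\cC_T$, the two Jacobians are diagonal in the same orthogonal
basis. By \eqref{eq:haar} and \eqref{eq:expansion},
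\[
\|\partial\Lambda_f(\theta)-\partial\Lambda_f(\theta')\|
\le K\max_v|\tau_v(\theta-\theta')|
\le K\max_v\frac{\|\theta-\theta'\|}{\|g_v\|}
\le\sqrt2K\|\theta-\theta'\| .
\]
Lemma~\ref{lem:glue} extends this bound to $\RR^n$.

\paragraph{Sorting.}
Let $P_T$ be the permutation matrix that lists coordinates in the leaf order of
$T$. Relabeling leaves shows that $\Lambda_f$ commutes with permutations. On
$\cC_T$ we have $s(\theta)=P_T\theta$, so $s_f$ agrees there with the $C^1$ map
$\theta\mapsto P_T(\bar\theta\ones+\Lambda_f(\theta))$. The Jacobian of this map
is
\begin{equation}
P_T\Big(\tfrac1n\ones\ones^\top+\partial\Lambda_f(\theta)\Big).
\label{eq:sortjac}
\end{equation}
If $f'(0)=0$, the range of the matrix in parentheses is orthogonal to
$V_0=\spn\{e_i-e_j:\theta_i=\theta_j\}$. It thus consists of vectors that are
constant on each group of tied entries of $\theta$. All permutations that sort
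$\theta$ act identically on such vectors, so \eqref{eq:sortjac} is the same for
every merge tree of $\theta$. Its norm is at most $\max\{1,L\}$, and it is
$\sqrt2K$-Lipschitz on $\cC_T$. We conclude with Lemma~\ref{lem:glue}. \qed

\subsection{Proof of Proposition \ref{prop:properties} (Properties of the operators)}
\label{app:properties}

\paragraph{Order.}
The symmetries follow by relabeling leaves. The coefficients
$f(\tau_v(\theta))$ are monotone, so by Lemma~\ref{lem:monotone} the vector
$\Lambda_f(\theta)$ is nonincreasing in the leaf order. If $\theta_i=\theta_j$,
then $f(\tau_{i\vee j}(\theta))=f(0)=0$, so its entries $i$ and $j$ are equal.
The claims for both operators follow.

\paragraph{Ranks.}
If $\theta$ is $\delta$-separated, Lemma~\ref{lem:tree} gives
$\Lambda_f(\theta)=\sum_vg_v=c-r(\theta)$. For any $\theta$, the coefficients
lie in $[0,1]$, so $\Lambda_f(\theta)\in\cP(w)$ as in \S\ref{app:tree}. The
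Jacobian \eqref{eq:jacobian} is continuous, symmetric and positive semidefinite.
Hence $-r_f=\Lambda_f-c$ is the gradient of a convex function.

\paragraph{Sorts.}
By \eqref{eq:expansion},
\begin{equation}
s(\theta)-s_f(\theta)
=\sum_v\big(\tau_v(\theta)-f(\tau_v(\theta))\big)P_Tg_v .
\label{eq:sorterror}
\end{equation}
Exactness follows from part 2 of Lemma~\ref{lem:tree}. Each $P_Tg_v$ has
nonnegative prefix sums and total sum zero. If $f(t)\le t$ for $t\ge0$, the same
is true of \eqref{eq:sorterror}. Since $s_f(\theta)$ is sorted, it is majorized
by $\theta$. The vectors majorized by $\theta$ are exactly those of
$\cP(\theta)$ \citep{rado1952}. \qed

\subsection{Proof of Proposition \ref{prop:main} (Exact trade-offs in every dimension)}
\label{app:main}

Necessity is Proposition~\ref{prop:lower}. For sufficiency, put $K=M/\sqrt2$,
and note that a $\delta_0$-exact operator is $\delta$-exact for all
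$\delta\ge\delta_0$. Each profile below has a bounded number of quadratic
pieces, so the running time follows from \S\ref{sec:fast}.

\paragraph{Case 1.}
The minimum defining $\delta_0\coloneqq\delta_r(L,M)$ is attained at
$\ell=\min\{L,\sqrt{2K}\}$. Since $\ell^2\le2K$, we have
$\ell/K\le1/\ell+\ell/(2K)=\delta_0$. The profile \eqref{eq:optimal} therefore
satisfies $f(t)=\ell\delta_0-\ell^2/(2K)=1$ for $t\ge\delta_0$. Its derivative
is $K$-Lipschitz with values in $[0,L]$. By Propositions~\ref{prop:lift} and
\ref{prop:properties}, $r_f$ has the required properties.

\paragraph{Case 2.}
Take $f'(t)=\min\{t/\delta,1\}$ and $S=s_f+\frac\delta2w$. By
Proposition~\ref{prop:lift}, $S$ is $1$-Lipschitz and $\sqrt2/\delta$-smooth. We
have $t-f(t)=\delta/2$ for $t\ge\delta$, and $\sum_vP_Tg_v=w$. Identity
\eqref{eq:sorterror} then shows that $S$ is $\delta$-exact.

\paragraph{Case 3.}
Here $L>1$, and the minimum defining $\delta_0\coloneqq\delta_s(L,M)$ is
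attained at $\ell=\min\{L,1+1/\sqrt2\}$. Take
\[
f'(t)=\min\{\ell,\ Kt,\ 1+K(\delta_0-t)_+\}.
\]
This function is $K$-Lipschitz, has values in $[0,L]$ and vanishes at $0$. Since
$(\ell-1)^2\le1/2$, we have $K\delta_0\ge2\ell-1$. Hence $f'=1$ on
$[\delta_0,\infty)$, and
\[
f(\delta_0)=\ell\delta_0-\frac{\ell^2+(\ell-1)^2}{2K}=\delta_0 .
\]
The function $f(t)-t$ vanishes at $0$ and on $[\delta_0,\infty)$. It decreases
on $[0,1/K]$ and is nondecreasing afterwards, so $f(t)\le t$ for $t\ge0$. By
Propositions~\ref{prop:lift} and \ref{prop:properties}, $s_f$ has the required
properties. \qed

\subsection{Proof of Proposition \ref{prop:gap} (Optimal worst-case suboptimality)}
\label{app:gap}

For $t>0$ we have $r(\pm tw)=c\mp w$. The mean of the suboptimalities at $tw$
and $-tw$ is
\[
t\|w\|^2+\tfrac t2\langle w,R(tw)-R(-tw)\rangle\ \ge\ t(1-Lt)\|w\|^2 .
\]
Taking $t=1/(2L)$ gives the lower bound $\|w\|^2/(4L)=n(n^2-1)/(48L)$.

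For the upper bound, orthogonality gives $\sum_v\|g_v\|^2=\|w\|^2$ and
\[
\langle\theta,r_f(\theta)-r(\theta)\rangle
=\sum_v\tau_v(\theta)\big(1-f(\tau_v(\theta))\big)\|g_v\|^2
\le\|w\|^2\,\sup_{t\ge0}\ t(1-f(t)).
\]
The hypothesis means that $K\ge L^2$. Hence $\ell=L$ and
$t_0\coloneqq\delta_0-L/K\ge\delta_0/3$. On $[0,t_0]$, we have
$t(1-f(t))=t(1-Lt)\le1/(4L)$. On $[t_0,\delta_0]$, we have
$t(1-f(t))=Kt(\delta_0-t)^2/2$, which is nonincreasing because
$t\ge\delta_0/3$. Beyond $\delta_0$ it is zero. \qed

\subsection{Proof of Proposition \ref{prop:norms} (All pairs of norms)}
\label{app:norms}

Let $q'$ be the exponent conjugate to $q$.

\paragraph{Lower bounds.}
We let $m$ pairs cross at once, where $1\le m\le n/2$. Take a sorted vector
$\theta^0$ with $\theta^0_{2k-1}=\theta^0_{2k}$ for $k\le m$ and all other
consecutive gaps equal to $3\delta$. For the given soft rank $R$, put
\[
u=\frac12\sum_{k\le m}(e_{2k-1}-e_{2k}),
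\qquad
h(t)=-\frac{\langle u,R(\theta^0+tu)\rangle}{\|u\|_2^2}.
\]
Then $h(t)=\sign t$ for $\delta\le|t|\le2\delta$. We have
$\|u\|_p=(2m)^{1/p}/2$ and $\|u\|_q\|u\|_{q'}=\|u\|_2^2$. By H\"older's
inequality, $|h'|\le L\|u\|_p/\|u\|_q$, and $h'$ is Lipschitz with constant
$M\|u\|_p^2/\|u\|_q$. The scalar bound \eqref{eq:scalar} applies to $h$ and
gives
\[
L\ge(2m)^{1/q-1/p}/\delta,
\qquad
M\ge4(2m)^{1/q-2/p}/\delta^2 .
\]
In each inequality, take $m=1$ if the exponent is negative. Otherwise take
$m=\lfloor n/2\rfloor$, so that $2m\ge n/2$. The stated bounds follow, since the
two exponents lie in $[-1,1]$ and $[-2,1]$, respectively.

\paragraph{Lipschitz constant.}
For the given profile, $f'(t)=K(\delta-t)_+$ on $[0,\infty)$, with
$K=2/\delta^2$. By \eqref{eq:jacobian},
$\partial\Lambda_f(\theta)=K\int_0^\delta\Pi_t\,dt$, where $\Pi_t$ is the
orthogonal projector onto the space $V_t$ of \eqref{eq:filtration}. This
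projector is the identity minus a block-averaging matrix, so its
$\ell_p\to\ell_p$ norm is at most $2$. Since $\|x\|_q\le n^\alpha\|x\|_p$, the
$\ell_p\to\ell_q$ norm of the Jacobian is at most
$2K\delta n^\alpha=4n^\alpha/\delta$.

\paragraph{Smoothness.}
By Lemma~\ref{lem:glue}, it suffices to treat $\theta$ and $\theta+x$ in the
same set $\cC_T$. For all $y,z\in\RR^n$, \eqref{eq:jacobian} gives
\[
\big|\langle z,(\partial\Lambda_f(\theta+x)-\partial\Lambda_f(\theta))y\rangle\big|
\le K\sum_{i,j,k}\omega_{ijk}|x_i||y_j||z_k|,
\qquad
\omega_{ijk}\coloneqq\sum_v\frac{|g_{v,i}\,g_{v,j}\,g_{v,k}|}{\|g_v\|_2^4}.
\]
Fix a leaf $i$ and an ancestor $v$. Let $a$ be the size of the child of $v$ that
contains $i$, and $b$ the size of the other child. Then $|g_{v,i}|=b/2$ and
$\|g_v\|_1=ab$. By \eqref{eq:haar}, the contribution of $v$ to
$\sum_{j,k}\omega_{ijk}$ is
\[
\frac{|g_{v,i}|\,\|g_v\|_1^2}{\|g_v\|_2^4}
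=\frac{8b}{(a+b)^2}\le8\Big(\frac1a-\frac1{a+b}\Big).
\]
These bounds telescope along the path from $i$ to the root. Thus $\omega$ is a
symmetric measure on $[n]^3$ whose marginals are at most $8$ at every index, and
whose total mass is at most $8n$.

Put $\gamma=2/p+1/q'$, so that $\beta=(1-\gamma)_+$. If $\gamma\le1$, H\"older's
inequality for $\omega$ gives
\[
\sum_{i,j,k}\omega_{ijk}|x_i||y_j||z_k|
\le8^\gamma(8n)^{1-\gamma}\|x\|_p\|y\|_p\|z\|_{q'}
=8n^\beta\|x\|_p\|y\|_p\|z\|_{q'} .
\]
If $\gamma>1$, we apply it with exponents $\gamma p,\gamma p,\gamma q'$ and
obtain the same final bound, because $\ell_p$ norms are nonincreasing in $p$.
Hence $r_f$ is $M$-smooth with $M=8Kn^\beta=16n^\beta/\delta^2$. \qed

\end{document}
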